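# The Sample Cost of Training Without the Graph: Bridging GNNs and MLPs under Conditionally Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagational MLP (PMLP) is trained on isolated nodes and uses the graph only at test time, yet it often predicts as well as a trained graph neural network (GNN). We prove a finite-sample form of this observation that holds against every learning algorithm. The graph and labels follow an arbitrary known law. Features are independent given the labels, with arbitrary unknown class distributions on a finite set. The loss is squared error.

Consider any learner that is trained on a graph with $n$ labelled nodes and reads $M$ nodes at test time. For a fixed number of classes, we construct a per-node classifier from the same $n$ nodes, without their edges, and $M\,\mathrm{poly}(\log M,1/\varepsilon)$ further examples. Propagated by Bayes' rule, it comes within $\varepsilon$ of the risk that the learner has when each test feature is resampled with probability $\varepsilon$. This holds for all feature distributions at once. The overhead does not depend on $n$, the feature dimension or the network, and order $M$ is necessary.

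For two classes broadcast on a tree, linear propagation explains at least half as much variance as the learner, minus $\varepsilon$. This needs $O(M/\varepsilon^3)$ further examples and no resampling. Our learners are information-theoretic, and we make no claim about their running time.

## 1 Introduction

A GNN uses the graph twice: to learn how to read node features, and to combine evidence at a test node. Yang et al. (2023) separated the two uses. They trained an MLP, inserted message passing at test time, and obtained nearly the accuracy of the corresponding GNN on many benchmarks. Their theory concerns extrapolation at infinite width. They left open when and why PMLP comes close to a GNN.

With unlimited data and conditionally independent features there is a simple answer: the class posterior of each node is a sufficient statistic. This does not help when labels are scarce, since the posterior may then be impossible to estimate. A GNN need not estimate it. It can compare test nodes with each other, or retain uncertainty about the features that no single classifier records. We ask how many samples this freedom is worth.

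### 1.1 Results and Implications

Under the assumptions in the abstract, the worst-case answer is roughly the size $M$ of the receptive field.

**∘ Result 1: One per-node classifier is enough, on every graph.** With $\widetilde O(M)$ extra examples, graph-free training followed by Bayes propagation matches any learner whose test features are slightly perturbed (Theorem 1). When $n\gg\widetilde O(M)$, the two use asymptotically the same number of labels, even if both are far from Bayes optimal. An overhead of order $M$ cannot be avoided (Proposition 4).

**∘ Result 2: Graph-free learning curves limit every GNN.** Take two classes, and suppose that graph-free regression with $O(M)$ extra examples can explain only a fraction $s$ of the label variance. Then no learner does appreciably better than an oracle that sees each label with probability about $2s/(1+s)$ (Theorem 2).

**∘ Result 3: Linear propagation gets at least half.** For two classes broadcast on a tree of any depth, a weighted sum of graph-free predictions explains at least half as much variance as any trained GNN, up to $\varepsilon$ (Theorem 3).

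### 1.2 Proof Ideas

When the feature law is unknown, test features are dependent given the labels, because each one teaches us how to read the others. We replace them, one at a time, by outputs of a fixed channel. Exchangeability shows that one feature teaches no more than one extra labelled example would. Averaged over $k$ extra examples, this is $O(1/k)$.

The main difficulty is to dominate all the intermediate Bayes classifiers by one learned classifier, with expected error well below $1/M$ at each step. A guarantee that fails with constant probability is too weak for this. We form a log-optimal portfolio over all learning rules, whose optimality condition gives exponential tails.

## 2 Background and Model Formulation

### 2.1 Learning on Graphs

There are $K$ classes and a finite feature set $\mathcal X$ of arbitrary size. The unknown *feature law* is $P=(P_1,\dots,P_K)$.

The training graph has $n$ labelled nodes. An independent *test instance* $(G,y,U)$ consists of:

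- hidden labels $y\in[K]^M$;
- finite-valued side information $G$, such as the edges and any revealed labels;
- a target $U\in\{\pm1\}$.

The laws of the labelled training graph and the test instance are arbitrary, known, and do not depend on $P$. Given both, all features are independent, with $x_v\sim P_{y_v}$.

A *learner* $A$ is any randomized map from the training graph with its features, $G$, and $x_1,\dots,x_M$ to a prediction $\hat U\in[-1,1]$. This includes every GNN with every training procedure. Its risk is
$$\mathcal R(A,P)=\mathbb E(U-\hat U)^2 .$$
We write $\mathcal R^\varepsilon(A,P)$ for the risk when each test feature is independently replaced, with probability $\varepsilon$, by a draw from $K^{-1}\sum_cP_c$.

The multiclass Brier score is covered by putting a random node and class in $G$ and letting $U$ indicate membership. Transductive learning is covered by taking $n=0$ and counting all nodes in $M$.

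### 2.2 Graph-Free Training and Test-Time Propagation

Let $D$ be the list of training features and labels, without edges. A *graph-free learner with budget $k$* sees $D$ and $k$ fresh examples of each class. It outputs a function of a single feature, together with calibration constants. Since $\mathcal X$ is finite, the function can be represented by an MLP. We use two propagation rules.

**Bayes PMLP.** The learner outputs an encoder $\varphi:\mathcal X\to[B]$ and a table $W=(W_1,\dots,W_K)$ of distributions on $[B]$. The prediction is
$$\hat U=\frac{\mathbb E\big[U\prod_vW_{y_v}(\varphi(x_v))\mid G\big]}{\mathbb E\big[\prod_vW_{y_v}(\varphi(x_v))\mid G\big]},\tag{1}$$
where the expectations are over $(y,U)$ only and $0/0=0$. For Markov labels on a tree, (1) is belief propagation. On a star it is one sum aggregation followed by a softmax.

**Linear PMLP.** Here labels are $\pm1$ and centred given $G$, and $U=y_o$ for a node $o$. Let $\Sigma=\mathbb E[yy^\top\mid G]$. The learner outputs $f:\mathcal X\to\mathbb R$ and scalars $\hat\mu$, $\hat\nu$ and $s\in[0,1)$. The prediction is
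$$\hat U=\operatorname{clip}_{[-1,1]}\sum_va_v\frac{f(x_v)-\hat\mu}{\hat\nu},\qquad a=\big(\Sigma+(s^{-1}-1)I\big)^{-1}\Sigma e_o,\tag{2}$$
with $\hat U=0$ if $s\hat\nu=0$. This has the predict-then-propagate form of $\mathrm{PMLP}_{APP}$ in Yang et al. (2023).

Put $\mathrm{Lin}_G(s)=a^\top\Sigma e_o$ and $\mathrm{Lin}_G(0)=0$. This is the variance of $y_o$ explained by the best linear predictor when each label is observed with independent noise of variance $s^{-1}-1$.

## 3 Theoretical Insights on Graph-Free Training

Throughout, $\varepsilon\in(0,1/2]$. The graph-free learners below may depend on $A$ and on the known laws, but not on $P$. Proofs are in the appendix.

### 3.1 PMLP vs. GNN on Arbitrary Graphs

**Theorem 1.** *There is a constant $C_K$, depending only on $K$, with the following property. For every learner $A$ there is a Bayes PMLP with budget at most $M(\log(3M)/\varepsilon)^{C_K}$ and $B\le(\log(3M)/\varepsilon)^{C_K}$ such that, for every feature law $P$,*
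$$\mathcal R(\mathrm{PMLP},P)\le\mathcal R^\varepsilon(A,P)+\varepsilon .$$

**Implications.** The comparison holds at each $P$. Whatever inductive bias lets $A$ learn from few labels can therefore be transferred to a per-node classifier. Uniform convergence over a network class would not give this, since it pays for the complexity of the class.

**Remark.** The resampling can be removed in two ways. If changing $x_v$ moves the output of $A$ by at most $L_v$, then $\mathcal R^\varepsilon\le\mathcal R+4\varepsilon\sum_vL_v$. For arbitrary $A$, applying the theorem with $\varepsilon/(5M)$ gives $\mathcal R(\mathrm{PMLP},P)\le\mathcal R(A,P)+\varepsilon$, with a budget polynomial in $M/\varepsilon$.

### 3.2 From MLP Learning Curves to GNN Lower Bounds

Let $K=2$, with labels $\pm1$. For a uniform label $y$ and $x\sim P_y$, set
$$s_P(f)=\max\{0,\,1-\mathbb E(y-f(x))^2\},\qquad \beta(s)=\frac{2s}{1+s}.$$
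Let $\Omega(b)$ be the Bayes risk for $U$ given $G$ when each label is revealed independently with probability $\min(b,1)$. This function involves no features. It is nonincreasing and $M$-Lipschitz.

**Theorem 2.** *Let $K=2$. For every learner $A$ there is a graph-free learner with budget $O(M\varepsilon^{-2}\log(1/\varepsilon))$ that outputs $f$ and $\hat s\in[0,1)$ such that, for every $P$,*
$$\Pr[\hat s>s_P(f)]\le\varepsilon,\qquad \mathcal R(A,P)\ge\mathbb E\,\Omega\big((1+\varepsilon)\beta(\hat s)\big)-\varepsilon .$$

**Implications.** Let $\mathcal F$ be any family of feature laws. Suppose that every graph-free learner with this budget has $\Pr[s_P(f)>s]\le\delta$ for some $P\in\mathcal F$. Then every learner has risk at least
$$\Omega\big((1+\varepsilon)\beta(s)\big)-\delta-2\varepsilon$$
for some $P\in\mathcal F$. A lower bound for ordinary regression thus becomes a lower bound for all GNNs.

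### 3.3 Linear Propagation on Trees

We say that labels are *broadcast on a tree* if $G$ specifies a tree rooted at $o$ and numbers $\rho_e\in[-1,1]$, and the following holds given $G$. The label $y_o$ is uniform, and each edge $e$ independently copies the parent's label with probability $(1+\rho_e)/2$ and flips it otherwise. This includes the local limit of the sparse symmetric two-class block model, and it allows heterophily.

Define $\psi(r)=1-\exp(-2r/(1-r))$ on $[0,1)$, with $\psi(1)=1$ and $\psi(r)=2r$ for $r<0$.

**Theorem 3.** *Let $K=2$, let labels be broadcast on a tree, and let $U=y_o$. For every learner $A$ there is a linear PMLP with budget $O(M/\varepsilon^3)$ such that, for every $P$, its explained variance $r=1-\mathcal R(\mathrm{PMLP},P)$ satisfies*
$$1-\mathcal R(A,P)\le\psi(r)+\varepsilon\le2r+\varepsilon .$$

**Implications.** Training on edges and nonlinear message passing together gain at most a factor of two, up to $\varepsilon$, at every depth.

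The gain over the unpropagated classifier has no such bound. On a star with $m$ leaves and correlation $\rho$,
$$\frac{\mathrm{Lin}_G(s)}{1-\mathrm{Lin}_G(s)}=\frac{s}{1-s}+\frac{m\rho^2s}{1-\rho^2s}.$$
A nearly useless classifier therefore becomes accurate after propagation once $s\gg1/(m\rho^2)$.

### 3.4 The Overhead Is Necessary

**Proposition 4.** *For all large $M$ there are a two-class instance with $n=0$ and labels broadcast on a tree, a family $\mathcal F$, and a learner $A$ such that:*

1. *$\mathcal R^\delta(A,P)=o(1)$, uniformly over $P\in\mathcal F$ and $\delta\in[0,1/2]$.*
2. *Every graph-free learner with budget at most $M/200$, whose encoder takes at most $2^{M/200}$ values, has risk $1-o(1)$ for some $P\in\mathcal F$, whatever rule propagates the encoded features.*

## 4 Related Works

**Test-time propagation.** Besides Yang et al. (2023), propagation after graph-free training was explored by Klicpera et al. (2019) and Huang et al. (2021). Wei et al. (2022) and Baranwal et al. (2023) derive Bayes-optimal message passing when the feature law is known. Nachman and Thaler (2021) show that an optimal single-instance classifier gives an optimal classifier of i.i.d. ensembles. Chen et al. (2026) give finite-sample bounds for a class of GNNs. Our comparison is against every learner, at nearly its own sample size.

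**Testing by classification.** When all test labels are equal, our model is likelihood-free hypothesis testing (Gerber and Polyanskiy, 2022). The closest statistical result we know is that of Gerber et al. (2023). They show that averaging a trained classifier is minimax optimal, or nearly so, for discrete, smooth and Gaussian families. Their results also cover vanishing error probabilities, where ours are not sharp. Marcussen et al. (2025) reduce efficient tests of product distributions to a per-sample partition using multicalibration, with circuit size as the resource. We treat arbitrary families and arbitrary label dependence, with an additive sample overhead.

**Sources of the tools.** Replacing observations one at a time, and comparing with erasures, follows Polyanskiy and Wu (2017). Conditioning on a random number of observations is the pinning argument of Montanari (2008). The optimality condition for log-optimal portfolios is classical (Bell and Cover, 1980), as is Gibbs selection (Catoni, 2007). Tal and Vardy (2013) repeatedly combine and quantize channels. Lemma 9 adapts tree inequalities of Lyons (1992), Marchal (1998) and Evans et al. (2000). Our contribution is to combine these tools so as to remove an unknown feature law at near-linear cost.

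## 5 More Discussions and Conclusion

**When does PMLP fail?** Proposition 4 gives one mechanism: the receptive field is large enough to teach the GNN something that the training set could not. Another lies outside our model. If features are dependent given the labels, their relations can be informative even when every single feature is useless.

**Current limitations and outlooks.** Our learners optimize over all learning rules and need not be efficient. We do not show that gradient descent finds them, or that message passing can be inserted between hidden layers. The propagation rules use the law of the graph and labels. We do not know whether Theorem 1 holds with a near-linear budget and no resampling, or whether Theorem 3 extends to homophilous graphs with cycles.

**Conclusion.** With conditionally independent features, a learner that tolerates slight feature noise can be replaced by one per-node classifier and test-time Bayes propagation. For fixed accuracy and number of classes, the worst-case cost in labelled examples is the size of the receptive field, up to logarithmic factors.

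## References

- A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
- R. Bell, T. Cover. Competitive optimality of logarithmic investment. Math. Oper. Res., 1980.
- O. Catoni. *PAC-Bayesian Supervised Classification.* IMS, 2007.
- J. Chen, C. Donnat, O. Klopp, J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. Ann. Appl. Probab., 2000.
- P. R. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.
- P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.
- Q. Huang, H. He, A. Singh, S.-N. Lim, A. Benson. Combining label propagation and simple models out-performs graph neural networks. ICLR, 2021.
- J. Klicpera, A. Bojchevski, S. Günnemann. Predict then propagate: graph neural networks meet personalized PageRank. ICLR, 2019.
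- R. Lyons. Random walks, capacity and percolation on trees. Ann. Probab., 1992.
- P. Marchal. The best bounds in a theorem of Russell Lyons. Electron. Commun. Probab., 1998.
- C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC, 2025.
- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- B. Nachman, J. Thaler. E pluribus unum ex machina: learning from many collider events at once. arXiv:2101.07263, 2021.
- Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- I. Tal, A. Vardy. How to construct polar codes. IEEE Trans. Inf. Theory, 2013.
- R. Wei et al. Understanding non-linearity in graph neural networks from the Bayesian-inference perspective. arXiv:2207.11311, 2022.
- C. Yang, Q. Wu, J. Wang, J. Yan. Graph neural networks are inherently good generalizers: insights by bridging GNNs and MLPs. ICLR, 2023.

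## A Tools for Theorem 1 and Theorem 2

Set $\gamma=\varepsilon/144$ and $\kappa=1-36\gamma=1-\varepsilon/4$. A precision $\tau\in(0,1/2)$ and an integer $\ell\ge2M$ will be chosen later. The notation $O(\cdot)$ hides absolute constants.

### A.1 Reduction to a Prior

It suffices to prove each risk inequality on average over an arbitrary finitely supported prior $\pi$ on $P$, with a learner that may depend on $\pi$.

Indeed, our learners have finite input and output sets that do not depend on $\pi$. Randomized learners then form a compact convex set, on which the risk inequalities are affine. For Theorem 2 we restrict to the closed convex subset satisfying $\Pr[\hat s>s_P(f)]\le\varepsilon$ for all $P$. The minimax theorem gives one learner for any finite set of feature laws. Compactness gives one for all of them. From now on, fix $\pi$.

### A.2 Scores and Gains

A *channel* is a tuple $Q=(Q_1,\dots,Q_K)$ of distributions on a finite set, and $Q^\varphi$ is its image under a map $\varphi$. A *context* is a pair $\theta=(p,w)$, where $p$ is a probability vector and $|w_c|\le2p_c$. Define
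$$\Gamma_\theta(Q,h)=\sum_c\mathbb E_{Q_c}[2w_ch-p_ch^2],\qquad g_\theta(Q)=\max_h\Gamma_\theta(Q,h)=\sum_x\frac{(w\cdot Q(x))^2}{p\cdot Q(x)} .$$
The maximizer $h^*=w\cdot Q/p\cdot Q$ takes values in $[-2,2]$, and
$$g_\theta(Q)-\Gamma_\theta(Q,h)=\sum_cp_c\,\mathbb E_{Q_c}(h-h^*)^2.\tag{3}$$

The context of a pair $(U,y)$ has $p_c=\Pr[y=c]$ and $w_c=\operatorname{Cov}(U,\mathbf 1_{y=c})$. If $O$ is the output of $Q$ on input $y$, then $\operatorname{Var}\mathbb E[U\mid O]=g_\theta(Q)$.

Let $\mathcal H$ consist of the functions on $\mathcal X$ whose values are $0$ or $\pm2(1-\gamma)^j$, where $j\ge0$ and $2(1-\gamma)^j\ge\tau$. Rounding $h^*$ toward zero gives $h\in\mathcal H$ with $|h-h^*|\le\gamma|h^*|+\tau$. By (3), this $h$ satisfies
$$\Gamma_\theta(Q,h)\ge\kappa g_\theta(Q)-\tau.\tag{4}$$

We also need a moment bound. Suppose that $|\xi|\le12$, $\mathbb E\xi=\Gamma_\theta(Q,h)$ and $\mathbb E\xi^2\le36\sum_cp_c\mathbb E_{Q_c}h^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
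$$\log\mathbb Ee^{\gamma\xi}\le\gamma\sum_c\mathbb E_{Q_c}[2w_ch-\kappa p_ch^2]=\frac\gamma\kappa\,\Gamma_\theta(Q,\kappa h).\tag{5}$$

### A.3 A Portfolio of Learning Rules

Draw a *pool* $Z=(Z_1,\dots,Z_{2\ell})$, where $Z_j=(X_j^1,\dots,X_j^K)$ holds one fresh example of each class. A *rule* $\lambda$ maps $(D,Z_1,\dots,Z_\ell)$ to $\mathcal H$. The held-out score of $h$ is
$$\bar u_\theta(h)=\frac1\ell\sum_{j>\ell}\sum_c\big[2w_ch(X_j^c)-p_ch(X_j^c)^2\big].$$
We write $\bar u_\theta(\lambda)$ for the score of the rule's output.

**Lemma 5.** *For each context $\theta$ there are a statistic $S_\theta(D,Z)\le12$ and a randomized choice $\hat h_\theta\in\mathcal H$ based on $(D,Z)$ with the following properties. Permuting the pool changes neither $S_\theta$ nor the conditional law of $\hat h_\theta$. Moreover:*

*(a) For every $P$, $\ \Pr[\Gamma_\theta(P,\kappa\hat h_\theta)<\kappa(S_\theta-\tau)]\le e^{-\gamma\ell\tau}$.*

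*(b) Under $\pi$, every rule satisfies $\ \mathbb E\exp\big(\gamma\ell(\bar u_\theta(\lambda)-S_\theta)\big)\le1$.*

*Proof.* Let $V_\lambda$ be the average of $\exp(\gamma\ell\bar u_\theta(\lambda))$ over all permutations of the pool. There are finitely many rules. Choose a probability vector $\alpha$ maximizing $\mathbb E_\pi\log V$, where $V=\sum_\lambda\alpha_\lambda V_\lambda$, and put $S_\theta=(\log V)/(\gamma\ell)$.

Differentiating toward the point mass at $\lambda$ gives $\mathbb E[V_\lambda/V]\le1$. Since $V$ is symmetric and the pool is exchangeable given $D$, this is (b).

Now select a rule and a permutation with probability proportional to $\alpha_\lambda\exp(\gamma\ell\bar u_\theta(\lambda))$, evaluated on the permuted pool. Let $\hat h_\theta$ be the resulting output. For every $P$,
$$\mathbb E\Big[Ve^{-\gamma\ell\,\Gamma_\theta(P,\kappa\hat h_\theta)/\kappa}\Big]=\sum_\lambda\alpha_\lambda\,\mathbb E\,e^{\gamma\ell\,(\bar u_\theta(\lambda)-\Gamma_\theta(P,\kappa\lambda)/\kappa)}\le1 .$$
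For the inequality, condition on $D$ and the first half of the pool. The $\ell$ remaining summands are independent, and each has absolute value at most $6\sum_cp_c|h(X_j^c)|$, so (5) applies. Markov's inequality gives (a). ∎

### A.4 Replacing the Test Features

Let $J$ be a random variable with at most $N_J$ values, such that the law of $(D,J,Z)$ is invariant under permutations of the pool. Let $Q^J$ be a channel determined by $J$, and let $\delta\in\{0,\varepsilon\}$. Independently of $(P,D,J,Z)$, draw:

- the test instance $(G,y,U)$;
- labels $\tilde y_v$, obtained by replacing each $y_v$ with a uniform class with probability $\delta$;
- a uniform $t\in\{0,\dots,\ell-M-1\}$;
- independent seeds, used to generate $O_v\sim Q^J_{y_v}$.

For the analysis only, take the test features from the pool: $x_v=X_v^{\tilde y_v}$. Put $F=(t,G,D,J,Z_{M+1},\dots,Z_{M+t})$ and
$$\hat U_i=\mathbb E[U\mid F,x_{\le i},O_{>i}],\qquad H_i=(F,x_{<i},O_{>i}).$$
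The tuple $(D,G,x,U)$ has the law faced by $A$ at resampling rate $\delta$. The training edges can be simulated from the labels in $D$. Hence
$$\mathbb E_\pi\mathcal R^\delta(A,P)\ge1-\mathbb E\hat U_M^2.\tag{6}$$
At the other end, $\hat U_0$ is the Bayes predictor from $G$ and the outputs of the known channel $Q^J$.

Given $H_i$, let $\theta_i=(p,w)$ be the context of $(U,y_i)$. The context of $(U,\tilde y_i)$ is then $\tilde\theta_i=((1-\delta)p+\delta/K,\,(1-\delta)w)$. Let $P^{(i)}_c$ be the conditional law of $X_i^c$ given $H_i$.

**Lemma 6.** *(a) For every event $\mathcal E$ determined by $J$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\hat U_M^2-\hat U_0^2)\big]\le\sum_{i=1}^M\mathbb E\Big[\mathbf 1_{\mathcal E}\big(\kappa^{-1}g_{\tilde\theta_i}(P^{(i)})-g_{\theta_i}(Q^J)\big)\Big]+\frac{2M\log(2K)}{\gamma\ell}.$$

*(b) Let $\Theta$ be a finite set of contexts, and let $\vartheta\in\Theta$ be a function of $H_i$. Then*
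$$\kappa g_\vartheta(P^{(i)})\le\mathbb E[S_\vartheta\mid H_i]+\tau+e_i,\qquad e_i\ge0,\qquad \mathbb Ee_i\le\frac{\log(1+N_J|\Theta|)}{\gamma\ell}.$$

*Proof.* Fix $t$ and $j>M+t$. The variable $H_i$ depends on $Z_i$ and $Z_j$ only through $J$. Swapping them gives
$$(H_i,U,\tilde y_i,Z_i)\overset d=(H_i,U,\tilde y_i,Z_j).\tag{7}$$

(a) Take $j=M+t+1$ in (7) and sum over $t$ using the chain rule for mutual information. The pair $(U,\tilde y_i)$ has entropy at most $\log(2K)$, so
$$I(U,\tilde y_i;Z_i\mid H_i)\le\frac{\log(2K)}{\ell-M}\le\frac{2\log(2K)}{\ell}.\tag{8}$$

Condition on $H_i$. Put $\bar U=\mathbb E[U\mid H_i]$, write $\hat U_i-\bar U=h(x_i)$ with $|h|\le2$, and set
$$\xi=2(U-\bar U)h(x_i)-h(x_i)^2 .$$
Let $\mu$ be the conditional law of $((U,\tilde y_i),Z_i)$, and let $\nu$ be the product of its two marginals. Then
$$\mathbb E_\mu\xi=\mathbb E[\hat U_i^2\mid H_i]-\bar U^2,\qquad \mathbb E_\nu\xi=\Gamma_{\tilde\theta_i}(P^{(i)},h),\qquad |\xi|\le6|h(x_i)| .$$
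The Donsker–Varadhan inequality and (5) give
$$\mathbb E_\mu\xi\le\gamma^{-1}\mathrm{KL}(\mu\|\nu)+\gamma^{-1}\log\mathbb E_\nu e^{\gamma\xi}\le\gamma^{-1}\mathrm{KL}(\mu\|\nu)+\kappa^{-1}g_{\tilde\theta_i}(P^{(i)}).$$
On the other hand, $\mathbb E[\hat U_{i-1}^2\mid H_i]-\bar U^2=g_{\theta_i}(Q^J)$. Subtract, multiply by $\mathbf 1_{\mathcal E}$, take expectations and sum over $i$. The expected divergence is the left side of (8).

(b) Choose $h\in\mathcal H$ as in (4) for $\vartheta$ and $P^{(i)}$. It is a function of $H_i$. By (7), $\Gamma_\vartheta(P^{(i)},h)=\mathbb E[\bar u_\vartheta(h)\mid H_i]$. So the first inequality holds with
$$e_i=\mathbb E[(\bar u_\vartheta(h)-S_\vartheta)_+\mid H_i].$$
Fix the test instance, $\tilde y$, $t$ and the seeds, and substitute a fixed value for $J$. Then $h$ becomes a rule, defined arbitrarily on impossible inputs. Summing Lemma 5(b) over the values of $J$ and $\vartheta$ yields
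$$\mathbb E\exp\big(\gamma\ell(\bar u_\vartheta(h)-S_\vartheta)_+\big)\le1+N_J|\Theta|.$$
Jensen's inequality completes the proof. ∎

## B Proof for Theorem 1

Call a context *interior* if $\min_cp_c\ge\varepsilon/K$. Take $\tau=c\varepsilon^2/M$ for a small absolute constant $c$. In this section, "polylog" means at most $(\log(3M)/\varepsilon)^{C}$ for some $C$ depending only on $K$. Define
$$d(Q,Q')^2=\sum_{c,x}\Big(\sqrt{Q_c(x)}-\sqrt{Q'_c(x)}\Big)^2 .$$

### B.1 Merging Encoders

**Lemma 7.** *Let $h_1,\dots,h_N\in\mathcal H$, where $N\ge2$ and $\log N$ is polylog. From $M\cdot$polylog fresh examples per class, one can construct $\varphi:\mathcal X\to[B]$ and a table $W$ such that, for every $P$, with probability at least $1-\tau$,*
$$d(W,P^\varphi)^2\le\tau,\qquad \kappa\,g_\theta(P^{h_j})\le g_\theta(W)+4\tau\quad\text{for all $j$ and all interior }\theta .$$
*Both $B$ and the logarithm of the number of possible tables are polylog.*

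*Proof.* Put $L=\lceil\log_2N\rceil$, $\alpha=\gamma/(3L)$ and $g^+=g_\theta+4\tau$. All estimates below hold for every interior $\theta$ at once.

*Perturbation.* The quantity $\sqrt{g_\theta(Q)}$ is the Euclidean norm of $x\mapsto\Phi(\sqrt{Q(x)})$, where
$$\Phi(z)=\frac{\sum_cw_cz_c^2}{(\sum_cp_cz_c^2)^{1/2}}.$$
We have $|\partial_c\Phi|\le6p_cz_c/(\sum_{c'} p_{c'}z_{c'}^2)^{1/2}$, so $\Phi$ is $6$-Lipschitz. Thus $\sqrt{g^+}$ is $6$-Lipschitz for $d$. Since $\sqrt{g^+}\ge2\sqrt\tau$,
$$d(Q,Q')\le\alpha\sqrt\tau/6\quad\Longrightarrow\quad g^+(Q')\ge(1-\alpha)g^+(Q).\tag{9}$$

*Quantization.* We show that every channel $Q$ admits a map $q$ with polylog many values such that
$$g^+(Q^q)\ge(1-\alpha)g^+(Q).\tag{10}$$
Let $m(x)=\sum_cQ_c(x)$, a measure of mass $K$. On its support put
$$\eta=Q/m,\qquad\Lambda=\int\eta\eta^\top dm+\tau I,\qquad\zeta=\Lambda^{-1/2}\eta .$$
Then $\|\zeta\|\le\tau^{-1/2}$ and $\int\|\zeta\|^2dm\le K$. Since $p\cdot\eta\le1$, we also have $\int(w\cdot\eta)^2dm\le w^\top\Lambda w\le g^+(Q)$.

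Set $a=(\varepsilon/K)^2\sqrt{\alpha/10}$. Cut each coordinate of $\eta$ at the multiples of $a$, and each coordinate of $\zeta$ at the points $\pm((1+a)^j-1)$ for $j\ge0$. Let $q$ record the resulting cell. There are polylog many cells.

Choose a representative output in each cell, with values $\eta^\circ$ and $\zeta^\circ$. Then $\|\eta-\eta^\circ\|_\infty\le a$ and $|\zeta_c-\zeta_c^\circ|\le a(1+|\zeta_c|)$. Therefore
$$\int(w\cdot(\eta-\eta^\circ))^2dm\le w^\top\Lambda w\int\|\zeta-\zeta^\circ\|^2dm\le4K^2a^2g^+(Q).$$
The function $h^\circ=w\cdot\eta^\circ/p\cdot\eta^\circ$ depends only on the cell. Since $\theta$ is interior,
$$|h^*-h^\circ|\le(K/\varepsilon)\,|w\cdot(\eta-\eta^\circ)|+(K/\varepsilon)^2a\,|w\cdot\eta| .$$
By (3), $g_\theta(Q)-g_\theta(Q^q)\le\int(h^*-h^\circ)^2dm\le10(K/\varepsilon)^4a^2g^+(Q)$. This is (10).

*Merging.* Let $B$ be a polylog bound on the number of values of $q$ and of any function in $\mathcal H$. Place the $h_j$, with repetitions if needed, at the leaves of a binary tree of depth $L$. Use $k_0$ fresh examples per class at each level.

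At an internal vertex, compute the empirical channel $\hat Q$ of the pair of child encoders. It has at most $B^2$ outputs. Choose $q$ by (10) for $\hat Q$. The new encoder is $q$ applied to the pair, and its table is $\hat Q^q$.

By the method of types, an empirical distribution on $B^2$ points has divergence above $z$ from the truth with probability at most $(k_0+1)^{B^2}e^{-k_0z}$. The divergence bounds each class's contribution to $d^2$. Hence some $k_0=\text{polylog}/\tau$ ensures, with probability at least $1-\tau$, that every empirical channel is within $\alpha\sqrt\tau/6$ of the true one. Applying $q$ does not increase $d$.

On this event each level loses at most a factor $(1-\alpha)^3$ in $g^+$, by (9), (10) and (9) again. Since $(1-\alpha)^{3L}\ge\kappa$, the encoder and table at the root satisfy the claim. There are at most $(k_0+1)^{KB}$ possible tables. ∎

### B.2 Completing the Proof

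Let $\Theta$ be a $\tau$-net, in $\ell_1$, of the interior contexts, with $|\Theta|\le(O(K)/\tau)^{2K}$. Moving to the nearest net point changes any gain by at most $4\tau$, because maximizers are bounded by $2$.

The learner draws $\hat h_\theta$ from Lemma 5 for each $\theta\in\Theta$. It merges these functions by Lemma 7 and outputs $(\varphi,W)$.

Apply Lemma 6 with $\delta=\varepsilon$ and $J=Q^J=W$. The required symmetry holds because the $\hat h_\theta$ are drawn symmetrically and merging uses fresh examples. Choose $\ell=M\cdot$polylog so that
$$\gamma\ell\tau\ge\log(1+N_J|\Theta|)+\log(|\Theta|/\tau)+2\log(2K).$$

We have $\Gamma_\theta(P,\kappa\hat h_\theta)\le g_\theta(P^{\hat h_\theta})$. By Lemma 5(a) and Lemma 7, with probability at least $1-2\tau$,
$$S_\theta\le\kappa^{-2}g_\theta(W)+O(\tau)\quad\text{for all }\theta\in\Theta .$$
Since $S_\theta\le12$ always,
$$\mathbb E\max_{\theta\in\Theta}\big(S_\theta-\kappa^{-2}g_\theta(W)\big)_+=O(\tau).$$

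The context $\tilde\theta_i$ is interior. Lemma 6(b), with $\vartheta$ its nearest net point, gives
$$\mathbb E\,\kappa^{-1}g_{\tilde\theta_i}(P^{(i)})\le\kappa^{-4}\,\mathbb E\,g_{\tilde\theta_i}(W)+O(\tau).$$
The explicit formula for the gain shows that $g_{\tilde\theta_i}(W)\le(1-\varepsilon)g_{\theta_i}(W)$. Also $\kappa^4\ge1-\varepsilon$. Lemma 6(a) and (6) now yield
$$1-\mathbb E\hat U_0^2\le\mathbb E_\pi\mathcal R^\varepsilon(A,P)+O(M\tau).$$

The left side is the risk of (1) when the encoded features are drawn from $W$. For the actual PMLP they are drawn from $P^\varphi$. When $d(W,P^\varphi)^2\le\tau$, the two product laws are within $\sqrt{M\tau}$ in total variation, for every $y$. Thus
$$\mathbb E_\pi\mathcal R(\mathrm{PMLP},P)\le\mathbb E_\pi\mathcal R^\varepsilon(A,P)+O(M\tau+\sqrt{M\tau}).$$
The error is at most $\varepsilon$ for small $c$. Section A.1 completes the proof. ∎

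## C Proof for Theorem 2

Let $\theta^\circ$ have $p=(\frac12,\frac12)$ and $w=(\frac12,-\frac12)$. Then $\Gamma_{\theta^\circ}(P,f)=1-\mathbb E(y-f)^2$, and $S:=S_{\theta^\circ}\le1$. On $[0,\infty)$ the function $\beta$ is increasing and $2$-Lipschitz, with $\beta(zs)\le z\beta(s)$ for $z\ge1$.

**Comparison with erasures.** Let $\theta$ be the context of a pair $(U,y)$, and put $\Delta=\operatorname{Var}\mathbb E[U\mid y]\le1$. Revealing $y$ with probability $b$ has gain $b\Delta$. We claim that every channel satisfies
$$g_\theta(Q)\le\beta\big(g_{\theta^\circ}(Q)\big)\,\Delta.\tag{11}$$
We may assume $p_+p_->0$. Since $y$ is binary, $g_\theta(Q)=\chi_p\Delta$, where $\chi_p$ is the largest squared correlation between $y\sim p$ and a function of the output. Write $\mu_\pm$ and $v_\pm$ for the class means and variances of such a function. Then
$$\frac{\chi_p}{1-\chi_p}=\sup\frac{p_+p_-(\mu_+-\mu_-)^2}{p_+v_++p_-v_-}\le\sup\frac{(\mu_+-\mu_-)^2}{v_++v_-}=\frac{2g_{\theta^\circ}(Q)}{1-g_{\theta^\circ}(Q)},$$
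which is (11).

**The learner.** Take $\tau=c\varepsilon/M$, and choose $\ell=O(M\varepsilon^{-2}\log(1/\varepsilon))$ with $\gamma\ell\tau\ge\log(2+1/\gamma)$. Output $f=\kappa\hat h_{\theta^\circ}$, and let $\hat s$ be $\kappa(S-\tau)_+$ rounded down to a multiple of $\tau$. Lemma 5(a) gives $\Pr[\hat s>s_P(f)]\le\varepsilon$ for every $P$.

**The risk bound.** Set
$$b^*=\kappa^{-2}\beta(S_+),\qquad J=\lfloor\Omega(b^*)/\gamma\rfloor,\qquad b_J=\max\{b\in[0,1]:\Omega(b)\ge\gamma J\}.$$
Then $N_J\le1+1/\gamma$, $\ b_J\ge\min(1,b^*)$ and $\Omega(b_J)\ge\Omega(b^*)-\gamma$.

Apply Lemma 6 with $\delta=0$, where $Q^J$ reveals the label with probability $b_J$. Then $1-\mathbb E\hat U_0^2=\mathbb E\,\Omega(b_J)$.

On $\mathcal E=\{b_J<1\}$ we have $\beta(S_+)\le\kappa^2b_J$. Since $\beta$ is increasing and $H_i$ determines $J$, also $\beta(\mathbb E[S_+\mid H_i])\le\kappa^2b_J$. Lemma 6(b), with $\Theta=\{\theta^\circ\}$, gives
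$$\kappa^{-1}\beta\big(g_{\theta^\circ}(P^{(i)})\big)\le b_J+O(\tau+e_i)\quad\text{on }\mathcal E .$$
By (11), each summand in Lemma 6(a) is at most $O(\tau)$.

Off $\mathcal E$ all labels are revealed. Given $(G,y)$, the target is independent of the other observations, so there $\mathbb E[\hat U_M^2\mid J]\le\mathbb E[\hat U_0^2\mid J]$. With (6), we obtain
$$\mathbb E_\pi\mathcal R(A,P)\ge\mathbb E\,\Omega(b^*)-\gamma-O(M\tau).$$

Finally, $S_+\le\hat s/\kappa+3\tau$ and $\kappa^{-3}\le1+\varepsilon$. Hence $b^*\le(1+\varepsilon)\beta(\hat s)+O(\tau)$. Since $\Omega$ is nonincreasing and $M$-Lipschitz, the total error is $\gamma+O(M\tau)\le\varepsilon$ for small $c$. Section A.1 completes the proof. ∎

## D Proof for Theorem 3

**Lemma 8.** *Suppose that $s\in[0,1)$ and $s\le s_P(f)$. Using $O(M/\varepsilon^3)$ fresh examples per class, one obtains from $(f,s)$ a linear PMLP whose risk given $G$ is at most $1-\mathrm{Lin}_G(s)+O(\varepsilon)$.*

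*Proof.* If $s<\varepsilon/M$, then $\mathrm{Lin}_G(s)\le Ms/(1-s)\le2\varepsilon$, and predicting $0$ suffices.

Otherwise put $\sigma^2=s^{-1}-1\le M/\varepsilon$. Let $\mu\pm\nu$ be the class means of $f$, and let $\hat\mu\pm\hat\nu$ be their empirical versions from $k_1=\lceil M/\varepsilon^3\rceil$ examples per class.

The variable $(f(x_v)-\mu)/\nu$ equals $y_v$ plus noise. Given the labels, these noises are centred and independent. The squared correlation of $f$ with a uniform label is at least $s$, so each noise has variance at most $\sigma^2$. With $\mu,\nu$ in place of their estimates, (2) therefore has risk at most
$$\mathbb E[(y_o-a\cdot y)^2\mid G]+\sigma^2\|a\|^2=1-\mathrm{Lin}_G(s).$$
In particular, $\sigma^2\|a\|^2\le1$.

The errors $d_1=(\hat\mu-\mu)/\nu$ and $d_2=\hat\nu/\nu-1$ are centred, with variance at most $\sigma^2/k_1$. They change the clipped prediction by at most $|d_1\sum_va_v|+4|d_2|$. The expectation of this bound is at most $\sqrt{M/k_1}+4\sqrt{M/(\varepsilon k_1)}=O(\varepsilon)$. ∎

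Let $\Omega_G$ be the oracle risk given $G$.

**Lemma 9.** *For labels broadcast on a tree, $z\ge1$ and $s\in[0,1)$,*
$$1-\Omega_G(z\beta(s))\le z\,\psi(\mathrm{Lin}_G(s)).$$

*Proof.* With $u=1/(1-r)$, we have $\psi''(r)=-4u^3(u-1)e^{-2(u-1)}\le0$ on $[0,1)$, and $\psi'(0)=2$. So $\psi$ is increasing, concave and $2$-Lipschitz.

For a vertex and a group of observations in its subtree, let $p$ be the variance of its label explained by the oracle. Let $r$ be the variance explained linearly from labels with independent noise of variance $s^{-1}-1$. We prove $p\le z\psi(r)$ by induction up the tree.

*The vertex's own observation.* Here $p\le z\beta(s)$ and $r=s$. The inequality $\beta(s)\le\psi(s)$ follows from $e^{-x}\le1/(1+x)$.

*Crossing an edge.* Both $p$ and $r$ are multiplied by $\rho_e^2$. Concavity gives $\rho_e^2\psi(r)\le\psi(\rho_e^2r)$.

*Joining two groups that are independent given the label.* Inverse-variance weighting gives
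$$\frac r{1-r}\ge\frac{r_1}{1-r_1}+\frac{r_2}{1-r_2},\qquad\text{so}\qquad\psi(r)\ge\psi_1+\psi_2-\psi_1\psi_2,$$
where $\psi_j=\psi(r_j)$.

Let $\eta_1,\eta_2$ be the oracle's posterior means from the two groups. Their joint law has density $1+\eta_1\eta_2$ with respect to the product of their marginals. The combined posterior mean is $(\eta_1+\eta_2)/(1+\eta_1\eta_2)$. Hence
$$1-p=\mathbb E_{\rm prod}\frac{(1-\eta_1^2)(1-\eta_2^2)}{1+\eta_1\eta_2}\ge(1-p_1)(1-p_2),$$
by $1/(1+x)\ge1-x$ and the symmetry of each $\eta_j$.

If some $z\psi_j\ge1$, the claim is trivial. Otherwise
$$p\le z\psi_1+z\psi_2-z^2\psi_1\psi_2\le z\psi(r).\qquad∎$$

To prove Theorem 3, take $(f,\hat s)$ from Theorem 2 and apply Lemma 8 with $s=\hat s$. Its hypothesis fails with probability at most $\varepsilon$, and the loss is at most $4$. So $\mathbb E\,\mathrm{Lin}_G(\hat s)\le r+O(\varepsilon)$. Theorem 2, Lemma 9 and Jensen's inequality give
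$$1-\mathcal R(A,P)\le(1+\varepsilon)\,\psi\big(\mathbb E\,\mathrm{Lin}_G(\hat s)\big)+\varepsilon\le\psi(r)+O(\varepsilon).$$
Rescaling $\varepsilon$ completes the proof. ∎

## E Proof for Proposition 4

Let all $M$ labels equal a uniform $U$, which is broadcasting with $\rho_e=1$. Put $d=\lfloor M/32\rfloor$, $\mathcal X=\mathbb F_2^d$ and $\chi_z(x)=(-1)^{z\cdot x}$. The family $\mathcal F$ has one law for each $z\ne0$, with $P_\pm$ uniform on $\{\chi_z=\pm1\}$.

The learner $A$ finds the nonzero $z'$ whose empirical mean $M^{-1}\sum_v\chi_{z'}(x_v)$ is largest in absolute value, and outputs the sign of that mean. Given $U$, its expectation is $(1-\delta)U$ for $z'=z$ and zero otherwise. By Hoeffding's inequality, all deviations are below $1/4$ except with probability $2^{d+1}e^{-M/32}=o(1)$. This proves the first claim.

For the second, draw $z$ uniformly. For large $M$, the graph-free learner sees at most $d/2$ examples and uses $B\le2^{d/4}$ values. Given its data, $z$ is uniform on the nonzero solutions of at most $d/2$ consistent linear equations. There are at least $2^{d/2}-1$ such solutions.

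Let $c_j(z)=\mathbb E[\chi_z(x)\mathbf 1_{\varphi(x)=j}]$ for uniform $x$. The total variation distance between $P^\varphi_+$ and $P^\varphi_-$ is $\sum_j|c_j(z)|$. Parseval's identity gives $\sum_{z,j}c_j(z)^2=1$. By Cauchy–Schwarz, the expected distance is at most $(B/(2^{d/2}-1))^{1/2}$.

For $M$ encoded features the expected distance is at most $M$ times larger, which is still $o(1)$. Even when $z$ is known, the explained variance of $U$ is at most this distance. The average risk over $\mathcal F$ is therefore at least $1-o(1)$. ∎
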